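# A short proof that smoothing splines and seemingly unrelated kernels are equivalent for clustered data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lin et al. (2004) found that, for clustered data and an arbitrary working covariance matrix, the weights of the generalised least squares smoothing spline agree asymptotically with those of the seemingly unrelated kernel estimator of Wang (2003). We give a short, self-contained proof. The two sets of weights solve linear equations in one Sobolev space, and a single comparison shows that these equations are close and stable. Silverman's theorem for independent data is not used, but follows as a special case. The proof covers splines of every order at interior points, for bounded cluster size and a positive Lipschitz design density. It applies to regular fixed designs. It also applies to random designs with bounded pairwise densities when the bandwidth $h$ and the number of clusters $n$ satisfy $h\to0$ and $nh/\log n\to\infty$. The same argument shows that the kernel estimating equation has a unique solution for large $n$, and gives the common limiting weights with an error rate.

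*Some key words*: Clustered data; Coercive bilinear form; Equivalent kernel; Seemingly unrelated kernel; Smoothing spline; Working covariance.

## 1. INTRODUCTION

Silverman (1984) proved that a smoothing spline fitted to independent observations behaves like a kernel smoother with a variable bandwidth. Clustering complicates this picture. Conventional kernel estimators gain nothing asymptotically from the within-cluster correlation (Lin & Carroll, 2000), whereas splines exploit it and cease to be local (Welsh et al., 2002). Lin et al. (2004, Proposition 2) identified the kernel counterpart of the spline as the seemingly unrelated estimator of Wang (2003). Huggins (2006) gave another closed form for that estimator.

The proof of Lin et al. has three stages. It derives a closed form for the kernel estimator, rearranges the spline to match, and invokes Silverman's theorem to exchange one smoother matrix for another inside a matrix inverse. The analytical work is thus contained in Silverman's theorem. The exchange also needs two things that are not supplied: a bound on the inverse, whose dimension grows with the sample, and control of design points near the boundary, where that theorem does not apply.

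We avoid all three stages. When the equation for the kernel weights is tested in the inner product natural to the spline, it becomes the equation for the spline weights, except that a function value is replaced by a local average. Integration by parts shows that the replacement has little effect. Positive definiteness of the working covariance then makes both equations stable. The only outside results used are the Sobolev inequality on an interval, the Lax–Milgram lemma and, for random designs, Bernstein's inequality.

Several ingredients are borrowed. The kernel and the variational description of spline weights are due to Silverman (1984); see Nychka (1995) for the related Green's function approach. Our inner product and the inequalities (A1), (A3) and (A4) appear in essentially the same form in Eggermont & LaRiccia (2006, § 2 and Lemmas 3 and 4), and Shang & Cheng (2013) use a similar inner product. Comparing solutions through nearby coercive forms is familiar from Strang's lemma in finite element analysis (Ciarlet, 1978, § 4.1). Our contribution is to put the kernel estimator in this form and to control the within-cluster terms.

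Section 2 gives the setting and § 3 the equivalence. Sections 4 and 5 record consequences for the variance and for the non-local weights, and § 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. THE MODEL AND THE TWO ESTIMATORS

### 2.1. *The model and the design*

We observe

$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m),$$

where $T_{ij}\in[0,1]$, $m$ is fixed and $n\to\infty$. Given the design, the error vectors of different clusters are independent, with mean zero and covariance $\Sigma$. We write $Y_i$, $T_i$ and $u(T_i)$ for the $m$-vectors with entries $Y_{ij}$, $T_{ij}$ and $u(T_{ij})$. The working covariance $V$ is any positive definite matrix, and $V^{-1}=(v^{jk})$.

Let $f_j$ be the density of $T_{ij}$, or its limiting density for a fixed design. For a spline of order $p\ge1$ with smoothing parameter $\lambda$, put

$$\eta(t)=\sum_j v^{jj}f_j(t),\qquad h=\lambda^{1/(2p)},\qquad h(t)=\{\lambda/\eta(t)\}^{1/(2p)}.$$

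The diagonal and off-diagonal parts of $V^{-1}$ define measures $\mu_n$ and $\nu_n$ by

$$\int\phi\,d\mu_n=\frac1n\sum_{i}\sum_j v^{jj}\phi(T_{ij}),\qquad \int\psi\,d\nu_n=\frac1n\sum_i\sum_{j\ne k}v^{jk}\psi(T_{ij},T_{ik}).$$

Let $\pi_n$ be $\nu_n$ with every $v^{jk}$ replaced by 1. Both $\nu_n$ and $\pi_n$ are symmetric. With $I$ and $J$ ranging over subintervals of $[0,1]$ of length at most $h$, define

$$\alpha=\frac1h\sup_I\Big|\mu_n(I)-\int_I\eta\Big|,\qquad \beta=\frac1h\sup_{I,J}\pi_n(I\times J),\qquad \rho=\alpha+\beta+h.$$

*Condition* 1. The function $\eta$ is positive and Lipschitz on $[0,1]$.

*Condition* 2. As $n\to\infty$, $\rho\to0$.

Lin et al. (2004) do not list regularity conditions for their proposition. Condition 1 and $\alpha\to0$ follow from those they inherit from Silverman: a positive design density with bounded derivative, and an empirical distribution function within $o(h)$ of its limit. The requirement $\beta\to0$ says that the covariate varies within clusters. It holds when the pairwise densities that they work with are bounded.

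**LEMMA 1.** *Assume Condition 1. Let the $T_i$ be independent and identically distributed, and let each pair $(T_{ij},T_{ik})$ with $j\neq k$ have a bounded density. If $h\to0$ and $nh/\log n\to\infty$, then almost surely $\rho=O[h+\{\log n/(nh)\}^{1/2}]$, so that Condition 2 holds.*

### 2.2. *The seemingly unrelated kernel estimator*

Silverman's kernel is

$$K(x)=\frac1\pi\int_0^\infty\frac{\cos\omega x}{1+\omega^{2p}}\,d\omega .$$

It is even, integrates to one and solves $(-1)^pK^{(2p)}+K=\delta_0$, where $\delta_s$ is the unit mass at $s$. Write $K_b(x)=K(x/b)/b$.

As in the proof of Lin et al., we take the local average form of Wang's estimator. Thus $\hat\theta_K$ is the function $\theta$ that solves

$$\sum_{i}\sum_jK_{h(t)}(T_{ij}-t)\Big[v^{jj}\{Y_{ij}-\theta(t)\}+\sum_{k\ne j}v^{jk}\{Y_{ik}-\theta(T_{ik})\}\Big]=0\qquad(0\le t\le1).\tag{1}$$

Wang's algorithm takes $\theta(T_{ik})$ from the previous iterate and solves for $\theta(t)$, so any limit of it satisfies (1). We work with (1) because the iteration can diverge. For example, if $m=3$, $v^{jj}=1$ and $v^{jk}=3/4$ for $j\ne k$, each step multiplies a constant error by $-3/2$.

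### 2.3. *The generalised least squares smoothing spline estimator*

Let $H$ be the Sobolev space of functions on $[0,1]$ with $p$ square-integrable derivatives. The spline $\hat\theta_S$ minimises over $H$ the criterion

$$\frac1n\sum_i\{Y_i-\theta(T_i)\}^{\rm T}V^{-1}\{Y_i-\theta(T_i)\}+\lambda\int\{\theta^{(p)}\}^2 .\tag{2}$$

Unmarked integrals are over $[0,1]$. Below, $C$ denotes a positive constant that depends only on $p$, $m$, $V$ and $\eta$, and may change from line to line.

## 3. ASYMPTOTIC EQUIVALENCE OF THE TWO WEIGHT FUNCTIONS

Give $H$ the inner product

$$\langle u,w\rangle=\int uw\,\eta+\lambda\int u^{(p)}w^{(p)},$$

with norm $\|\cdot\|$. Define the kernel centred at $s$, its empirical mass and its normalised version by

$$\kappa_s(x)=\frac{K_{h(s)}(x-s)}{\eta(s)},\qquad D(s)=\int\kappa_s\,d\mu_n,\qquad \ell_s=\frac{\kappa_s}{D(s)}.$$

The two estimators correspond to the bilinear forms

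$$A_S(u,w)=\int uw\,d\mu_n+\lambda\int u^{(p)}w^{(p)}+\int w(s)\,u(y)\,d\nu_n(s,y),$$

$$A_K(u,w)=\int uw\,\eta+\lambda\int u^{(p)}w^{(p)}+\int\langle\ell_s,w\rangle\,u(y)\,d\nu_n(s,y).$$

These are close because $\mu_n$ approximates $\eta$ and $\langle\ell_s,w\rangle$ approximates $w(s)$. The responses enter only through

$$L(u)=\frac1n\sum_iu(T_i)^{\rm T}V^{-1}Y_i .$$

**PROPOSITION 1.** *Under Conditions 1 and 2, the following hold for all large $n$.*

(i) *For all $u,w\in H$,*

$$|A_K(u,w)-A_S(u,w)|\le C\rho^{1/2}\|u\|\,\|w\|,\qquad \min\{A_S(u,u),A_K(u,u)\}\ge\|u\|^2/C .$$

(ii) *Both estimators exist and are unique. They equal $\hat\theta_S(t)=L(g_{S,t})$ and $\hat\theta_K(t)=L(g_{K,t})$, where $g_{S,t}$ and $g_{K,t}$ are the unique elements of $H$ such that*

$$A_S(g_{S,t},w)=w(t),\qquad A_K(g_{K,t},w)=\langle\ell_t,w\rangle\qquad(w\in H).\tag{3}$$

Each estimator therefore has the form $n^{-1}\sum_{i,j}W_{ij}(t)Y_{ij}$, with

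$$W_{S,ij}(t)=\sum_kv^{jk}g_{S,t}(T_{ik}),\qquad W_{K,ij}(t)=\sum_kv^{jk}g_{K,t}(T_{ik}).$$

Weights are of order $1/h$ near $t$, so we measure an array $x=(x_{ij})$ by

$$|x|_\infty=h\max_{i,j}|x_{ij}|,\qquad |x|_2=\Big(\frac hn\sum_{i,j}x_{ij}^2\Big)^{1/2}.$$

Convergence in the first norm is equivalence in Silverman's sense. The second norm controls variances. The main result is the following form of Proposition 2 of Lin et al. (2004).

**PROPOSITION 2.** *Let $V$ be any positive definite matrix, let $p\ge1$, and assume Conditions 1 and 2. Put*

$$W_{0,ij}(t)=\frac1{\eta(t)}\sum_kv^{jk}K_{h(t)}(T_{ik}-t).$$

*In either norm, and uniformly for $t$ in compact subsets of $(0,1)$,*

$$|W_S(t)-W_0(t)|+|W_K(t)-W_0(t)|=O(\rho^{1/2}),\tag{4}$$

*while $|W_0(t)|$ stays bounded away from zero. In particular, $|W_S(t)-W_K(t)|/|W_S(t)|\to0$. Thus the spline with parameter $\lambda$ is asymptotically equivalent to the seemingly unrelated estimator with kernel $K$ and bandwidth $h(t)=\{\lambda/\sum_jv^{jj}f_j(t)\}^{1/(2p)}$.*

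*Remark* 1. One may instead keep the design points in the interior and let $t$ be arbitrary. If the maximum in $|\cdot|_\infty$ is restricted to clusters lying in a fixed compact subset of $(0,1)$, then (4) holds in that norm uniformly over $t\in[0,1]$.

*Remark* 2. When $m=1$, the statement about $W_S$ is Silverman's equivalent kernel theorem, for every order $p$.

## 4. THE ASYMPTOTIC VARIANCE

The explicit weights give the conditional variance directly. The formula is that of Lin et al. (2004, Proposition 4(ii)), with the value of the constant that they anticipated.

**PROPOSITION 3.** *Assume the conditions of Lemma 1, and let each $f_j$ be continuous at $t\in(0,1)$. Put $Q=(q_{jk})=V^{-1}\Sigma V^{-1}$. For either estimator, in probability,*

$$nh(t)\operatorname{var}\{\hat\theta(t)\mid T_1,\dots,T_n\}\to\frac{\sum_jq_{jj}f_j(t)}{\eta^2(t)}\int_{-\infty}^\infty K^2 .$$

## 5. AGREEMENT OF THE NON-LOCAL WEIGHTS

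The weights $W_0$ are already non-local, since all members of a cluster can receive substantial weight once one member is near $t$. However, (4) cannot detect a contribution of order one spread over all clusters. The two estimators agree on this finer scale too, provided the bandwidth is not too small.

**PROPOSITION 4.** *Under Conditions 1 and 2, $|W_S(t)-W_K(t)|_2=O(\rho)$ uniformly for $t$ in compact subsets of $(0,1)$. If the conditions of Lemma 1 hold and $nh^2/\log n\to\infty$, then almost surely the unscaled difference satisfies $n^{-1}\sum_{i,j}\{W_{S,ij}(t)-W_{K,ij}(t)\}^2\to0$.*

In the latter case $\hat\theta_S(t)-\hat\theta_K(t)\to0$ for all responses with bounded mean square, whether or not they follow the model.

## 6. DISCUSSION

The proofs of Propositions 1, 2 and 4 use only bounds on the cluster size and on the eigenvalues of $V$. They therefore apply unchanged to bounded unequal cluster sizes, with working covariances $V_i$ whose eigenvalues stay in a compact subset of $(0,\infty)$. In that case $\eta$ is the limiting density of $\mu_n$. We have not treated cluster sizes that grow with $n$, nor the separate bias expansion of Lin et al. (2004).

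## APPENDIX

### *Proofs*

**Preliminaries.** We assume throughout that $\rho$ is small. Divide $[0,1]$ into $\lceil1/h\rceil$ disjoint intervals of equal length, called cells. Their length lies in $[h/2,h]$. Each cell has $\mu_n$-mass at most $Ch$. Also $|\nu_n|\le C\pi_n$, and both marginals of $\pi_n$ are at most $C\mu_n$.

The Sobolev inequality on $[0,1]$ (Adams, 1975, Chs 4–5) states that

$$\max_{r<p}\sup|u^{(r)}|^2+\int (u')^2\le C\int\{u^2+(u^{(p)})^2\}.$$

Rescaling it to each cell $J$ and summing gives

$$\sum_J\sup_J|h^ru^{(r)}|^2\le C\|u\|^2/h\quad(0\le r<p),\qquad h^2\int (u')^2\le C\|u\|^2 .\tag{A1}$$

In particular, $\sup|u^{(r)}|\le Ch^{-r-1/2}\|u\|$ for $r<p$.

By the residue theorem, $K$ is a finite combination of decaying exponentials on each half-line. Hence, with $e_s(x)=\exp(-c|x-s|/h)$ for a small fixed $c>0$,

$$|\kappa_s^{(r)}(x)|\le Ch^{-r-1}e_s(x)\quad(x\ne s,\ 0\le r<2p),\qquad\|\kappa_s\|\le Ch^{-1/2}.\tag{A2}$$

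Note that $\sum_J\sup_Je_s\le C$, and so $\int e_s\,d\mu_n\le Ch$.

**LEMMA A1.** *For absolutely continuous $\phi$, for $u,w\in H$ and for $z\in[0,1]$,*

$$\Big|\int\phi\,d\mu_n-\int\phi\,\eta\Big|\le2\alpha\int(|\phi|+h|\phi'|),\tag{A3}$$

$$\Big|\int uw\,d\mu_n-\int uw\,\eta\Big|\le C\alpha\|u\|\,\|w\|,\qquad\int u^2\,d\mu_n\le C\|u\|^2,\tag{A4}$$

$$\int e_z(s)|u(y)|\,d\pi_n(s,y)\le C(\beta h)^{1/2}\|u\|.\tag{A5}$$

*Proof.* Let $d\sigma=d\mu_n-\eta\,dx$. On a cell $J$ with right endpoint $b$,

$$\int_J\phi\,d\sigma=\phi(b)\sigma(J)-\int_J\phi'(y)\,\sigma(J\cap[0,y])\,dy .$$

Both values of $\sigma$ are at most $\alpha h$ in modulus, and $|\phi(b)|\le\int_J(2|\phi|/h+|\phi'|)$. Summing over cells gives (A3). Taking $\phi=uw$ and using (A1) gives (A4).

For each cell $I$, the Cauchy–Schwarz inequality and (A1) give

$$\Big\{\int_{I\times[0,1]}|u(y)|\,d\pi_n\Big\}^2\le\pi_n(I\times[0,1])\sum_J\pi_n(I\times J)\sup_Ju^2\le Ch\cdot\beta h\cdot\|u\|^2/h .$$

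Take square roots, multiply by $\sup_Ie_z$ and sum over $I$ to obtain (A5). ∎

**LEMMA A2.** *Put $B(s)=h+e_0(s)+e_1(s)$. For $s\in[0,1]$ and $w\in H$,*

$$D(s)\ge1/4,\qquad|D(s)-1|\le C\{\alpha+B(s)\},\tag{A6}$$

$$|\langle\ell_s,w\rangle-w(s)|\le C\alpha|w(s)|+CB(s)h^{-1/2}\|w\|.\tag{A7}$$

*In particular, $\ell_s$ also satisfies the bounds* (A2).

*Proof.* Condition 1 and (A2) give $\int|\eta-\eta(s)|\,|\kappa_s|\le Ch$. Together with (A3), this shows that

$$D(s)=\Phi\{s/h(s)\}+\Phi\{(1-s)/h(s)\}+O(\alpha+h),$$

where

$$\Phi(x)=\int_0^xK=\frac1\pi\int_0^\infty\frac{\sin\omega x}{\omega(1+\omega^{2p})}\,d\omega .$$

For $x>0$, successive half-periods of the sine contribute terms of alternating sign and decreasing size, so $\Phi\ge0$. Also $\Phi(x)\to1/2$ exponentially fast. Since $\max(s,1-s)\ge1/2$, both parts of (A6) follow.

The choice of $h(s)$ makes $(-1)^p\lambda\kappa_s^{(2p)}+\eta(s)\kappa_s=\delta_s$. For $0<s<1$, integrating by parts $p$ times therefore gives

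$$\langle\kappa_s,w\rangle-w(s)=\int\{\eta-\eta(s)\}\kappa_sw+\lambda\sum_{r=0}^{p-1}(-1)^{p-1-r}\Big[\kappa_s^{(2p-1-r)}w^{(r)}\Big]_0^1 .$$

By (A1) and (A2), the integral is at most $Ch\cdot h^{-1/2}\|w\|$ in modulus, and each boundary term is at most $C\{e_0(s)+e_1(s)\}h^{-1/2}\|w\|$. Hence

$$|\langle\kappa_s,w\rangle-w(s)|\le CB(s)h^{-1/2}\|w\|.$$

For $s=0$ or $1$ this bound is immediate from (A1) and (A2), because $B(s)\ge1$. Now (A7) follows from (A6) and the identity

$$D(s)\{\langle\ell_s,w\rangle-w(s)\}=\langle\kappa_s,w\rangle-w(s)+\{1-D(s)\}w(s).\qquad∎$$

**Proof of Proposition 1.** (i) Write $\Delta=A_K-A_S$, so that

$$\Delta(u,w)=\int uw\,\eta-\int uw\,d\mu_n+\int\{\langle\ell_s,w\rangle-w(s)\}u(y)\,d\nu_n(s,y).$$

By the Cauchy–Schwarz inequality and (A4), $\int|w(s)u(y)|\,d\pi_n\le C\|u\|\,\|w\|$. Thus (A4) and (A7) give

$$|\Delta(u,w)|\le C\alpha\|u\|\,\|w\|+Ch^{-1/2}\|w\|\int B(s)|u(y)|\,d\pi_n(s,y).\tag{A8}$$

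By (A4) and (A5), the last integral is at most $C\{h+(\beta h)^{1/2}\}\|u\|$. This proves the first claim.

Since $V$ is positive definite, $x^{\rm T}V^{-1}x\ge a\sum_jv^{jj}x_j^2$ for all $x$ and some $a\in(0,1]$. By (A4),

$$A_S(u,u)=\frac1n\sum_iu(T_i)^{\rm T}V^{-1}u(T_i)+\lambda\int(u^{(p)})^2\ge a(1-C\alpha)\|u\|^2 .$$

The first claim transfers this lower bound to $A_K$.

(ii) The Lax–Milgram lemma (Ciarlet, 1978, § 1.1) states that, if a bounded bilinear form $A$ on a Hilbert space satisfies $A(u,u)\ge\|u\|^2/C$, then every bounded linear functional equals $A(g,\cdot)$ for exactly one $g$. Both equations in (3) therefore have unique solutions.

Up to a constant, (2) equals $A_S(\theta,\theta)-2L(\theta)$. Its unique minimiser satisfies $A_S(\hat\theta_S,\cdot)=L$. By the symmetry of $A_S$, $\hat\theta_S(t)=A_S(g_{S,t},\hat\theta_S)=L(g_{S,t})$.

For the kernel estimator, define $Fu=u+\int\ell_s\,u(y)\,d\nu_n(s,y)$, where the integral is a finite sum of elements of $H$. Then $\langle Fu,w\rangle=A_K(u,w)$, so $F$ is invertible and $g_{K,t}=F^{-1}\ell_t$. Dividing (1) by $n\eta(t)D(t)$ and using the symmetry of $\nu_n$ turns it into

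$$\theta(t)=M(\ell_t)\quad(0\le t\le1),\qquad\text{where }M(u)=L(u)-\int\theta(s)u(y)\,d\nu_n(s,y).$$

If $\theta$ is a solution, then $M(Fu)=M(u)+\int\theta(s)u(y)\,d\nu_n=L(u)$. Hence $M=LF^{-1}$ and $\theta(t)=L(g_{K,t})$. Conversely, if $\theta(t)=LF^{-1}\ell_t$, then $M(u)=L(u)-LF^{-1}(Fu-u)=LF^{-1}u$, so $\theta$ is a solution. ∎

**Proof of Proposition 2 and Remark 1.** We show that $\ell_t$ nearly solves both equations in (3). We have

$$A_S(\ell_t,w)-\langle\ell_t,w\rangle=\int\ell_tw\,d\mu_n-\int\ell_tw\,\eta+\int w(s)\ell_t(y)\,d\nu_n(s,y).$$

By (A2), (A4), (A5) and the symmetry of $\pi_n$, this is at most $C\rho^{1/2}h^{-1/2}\|w\|$ in modulus. By Proposition 1(i), the same is true with $A_K$ in place of $A_S$. Combining this with (3), and with (A7) for the spline, gives

$$|A_K(g_{K,t}-\ell_t,w)|\le C\rho^{1/2}h^{-1/2}\|w\|,\qquad|A_S(g_{S,t}-\ell_t,w)|\le C\{\rho^{1/2}+B(t)\}h^{-1/2}\|w\|.$$

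Take $w$ equal to the first argument in each case. The lower bounds in Proposition 1(i) yield, for all $t\in[0,1]$,

$$\|g_{K,t}-\ell_t\|\le C\rho^{1/2}h^{-1/2},\qquad\|g_{S,t}-\ell_t\|\le C\{\rho^{1/2}+B(t)\}h^{-1/2}.\tag{A9}$$

On compact subsets of $(0,1)$ we have $B(t)=O(h)$, and (A6) gives $\|\ell_t-\kappa_t\|=O(\rho h^{-1/2})$. By (A1) and (A4), the array $\{\sum_kv^{jk}u(T_{ik})\}$ has both norms at most $Ch^{1/2}\|u\|$. Applying this to $u=g_{S,t}-\kappa_t$ and $u=g_{K,t}-\kappa_t$ proves (4).

Since $V^{-1}$ is nonsingular, (A4) gives

$$C|W_0(t)|_2^2\ge h\int\kappa_t^2\,d\mu_n=h\int\kappa_t^2\,\eta+O(\alpha),$$

which is bounded away from zero. So is $|W_0(t)|_\infty$, because

$$|W_0(t)|_2^2\le|W_0(t)|_\infty\,n^{-1}\sum_{i,j}|W_{0,ij}(t)|\le C|W_0(t)|_\infty .$$

This proves the proposition.

For Remark 1 it remains to consider $x\in[2\zeta,1-2\zeta]$ and $t\notin[\zeta,1-\zeta]$, with $\zeta>0$ fixed. Then $\kappa_t(x)$, $\ell_t(x)$ and $\ell_x(t)$ are $O(1)$. The symmetry of $A_S$ gives $g_{S,t}(x)=g_{S,x}(t)$. By (A9) and (A1), both $g_{K,t}(x)$ and $g_{S,t}(x)$ are therefore $O(\rho^{1/2}/h)$, as required. ∎

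**Proof of Lemma 1.** Let $\xi=R\{\log n/(nh)\}^{1/2}$ for a constant $R$, and take a grid of mesh $\xi h$. Consider the events $\{T_{ij}\in I\}$ and $\{T_{ij}\in I,\,T_{ik}\in J\}$ with $j\ne k$, where $I$ and $J$ have grid endpoints and length at most $3h$. There are $O(n^4)$ such events, with probabilities $O(h)$ and $O(h^2)$ respectively.

Bernstein's inequality states that a relative frequency in $n$ trials differs from its probability $q$ by more than $x$ with probability at most $2\exp\{-nx^2/(2q+2x/3)\}$. For $x=\xi h$, large $R$ and large $n$, this is at most $2n^{-6}$. By the Borel–Cantelli lemma, almost surely all the frequencies are eventually within $\xi h$ of their probabilities. Every interval of length at most $h$ lies between two such grid intervals, the inner one possibly empty, whose lengths differ by at most $2\xi h$. Hence $\alpha=O(\xi)$ and $\beta=O(\xi+h)$. ∎

**Proof of Proposition 3.** The conditional variance is $n^{-2}\sum_iW_i^{\rm T}\Sigma W_i$, where $W_i$ is the vector of weights for cluster $i$. By (4) in the norm $|\cdot|_2$, multiplying it by $nh(t)$ gives $n^{-1}\sum_iZ_i+o(1)$, where

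$$Z_i=h(t)\,\kappa_t(T_i)^{\rm T}Q\,\kappa_t(T_i).$$

The diagonal terms of $E(Z_i)$ tend to the stated limit by dominated convergence. The other terms are $O(h)$ because the pairwise densities are bounded. Finally, $E(Z_i^2)=O(1/h)$ and $nh\to\infty$, so Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 4.** By (3),

$$A_K(g_{K,t}-g_{S,t},w)=\{\langle\ell_t,w\rangle-w(t)\}-\Delta(g_{S,t}-\ell_t,w)-\Delta(\ell_t,w).$$

Each of the three terms is $O(\rho h^{-1/2}\|w\|)$. For the first, use (A7). For the second, use Proposition 1(i) and (A9). For the third, use (A8) and the bound $\int B(s)|\ell_t(y)|\,d\pi_n\le C(h+\beta)$. This bound holds because $\int e_t\,d\mu_n\le Ch$ and, on summing over pairs of cells, $\int e_z(s)e_t(y)\,d\pi_n\le C\beta h$.

Taking $w=g_{K,t}-g_{S,t}$ gives $\|w\|=O(\rho h^{-1/2})$, and the first claim follows as in Proposition 2. For the second claim, Lemma 1 gives $\rho^2/h=O\{h+\log n/(nh^2)\}\to0$. ∎

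## REFERENCES

ADAMS, R. A. (1975). *Sobolev Spaces*. New York: Academic Press.

CIARLET, P. G. (1978). *The Finite Element Method for Elliptic Problems*. Amsterdam: North-Holland.

EGGERMONT, P. P. B. & LARICCIA, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51**, 220–37.

HUGGINS, R. (2006). Understanding nonparametric estimation for clustered data. *Biometrika* **93**, 486–9.

LIN, X. & CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Am. Statist. Assoc.* **95**, 520–34.

LIN, X., WANG, N., WELSH, A. H. & CARROLL, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* **91**, 177–93.

NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23**, 1175–97.

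SHANG, Z. & CHENG, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608–38.

SILVERMAN, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898–916.

WANG, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.

WELSH, A. H., LIN, X. & CARROLL, R. J. (2002). Marginal longitudinal nonparametric regression: Locality and efficiency of spline and kernel methods. *J. Am. Statist. Assoc.* **97**, 482–93.
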